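\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{restated}{Theorem 1}
\newenvironment{postulates}
  {\begin{itemize}[leftmargin=4.5em,labelwidth=3.7em,align=left,itemsep=1pt]}
  {\end{itemize}}
\newcommand{\mods}[1]{[\![#1]\!]}

\title{A Short Proof of the Semantic Characterisation of\\ Proper Ordinal Interval Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract} Booth and Chandler's `proper ordinal interval' (POI) operators form a family of iterated belief revision operators that includes lexicographic and restrained revision. For a finitely generated propositional language and consistent inputs, they characterised this family by the postulates of admissible revision together with three further principles. Their proof constructs an auxiliary non-prioritised operator, verifies its properties through a long case analysis, and then obtains the intervals from a representation theorem of Booth and Meyer. In this paper, we prove the same characterisation, in the same setting, without that detour. The three principles jointly say that a certain cycle of three comparisons has no strict step. Soundness of all three then follows from one chain of inequalities. For completeness, we order the interval endpoints directly, and transitivity has just two cases, of which the second is that very cycle. The proof also shows that the postulate of Equivalence can be dropped from the characterisation.
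\end{quote}

\section{Introduction}

The postulates of \citet{DP97} leave an agent considerable freedom in reordering possible worlds after a revision. The `admissible' operators of \citet{BM06} reduce that freedom by means of a principle (P), also due to \citet{JT07}. \citet{BC18} went further and singled out the `proper ordinal interval (POI)' operators. Here each world is assigned an interval. Revision by $A$ places a world at the lower end of its interval if it satisfies $A$, and at the upper end if it does not, after which the best $A$-worlds are moved to the front. Their main result, Theorem 2, says that an operator has this form just in case it is admissible and satisfies three principles, $(\alpha1)$--$(\alpha3)$.

Their proof of completeness is indirect. From the given operator, they build a second, non-prioritised one. They show that the latter yields transitive orderings by going through eight cases, with the help of an auxiliary lemma and several derived postulates. The intervals are then supplied by two results of \citet[Proposition 3 and Theorem 1]{BM11}, the second of which is itself a representation theorem. A last case analysis recovers the original operator. We are not aware of any simpler proof in the literature.\footnote{Our comparisons and numbering refer to the arXiv text. There is also a journal version \citep{BC20}, whose proofs we have not examined.}

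In this paper, we give a direct proof of both directions. The setting is unchanged: the language is finitely generated, inputs are consistent, and the non-prioritised operator in the definition of the family is specified through its orderings. Our starting point is that $(\alpha1)$--$(\alpha3)$ concern a single triangle of comparisons, and that each forbids one of its sides to be strict. If one compares interval \emph{endpoints} rather than worlds, this is precisely the condition that transitivity calls for. So there is only one relation to construct for each state, and two cases to consider. We use no lemma of Booth \& Chandler and no result of Booth \& Meyer.

Several ingredients are inherited. The signed copies of worlds, and the plan of recovering their order from the results of particular revisions, go back to \citet{BM11}. The choice of revision by `not $y$' as the test for a world $y$ is Booth \& Chandler's, as is the remark that their principles resemble transitivity. Our Lemma \ref{lem:agree} does the job of their Lemma 3, and is essentially an instance of the independence property in \citet[Proposition 1]{CB19}. Prohibitions on cycles with a strict step are familiar from choice theory \citep{S76}. What we add is the triangle form of the principles and the short arguments that it permits.

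We proceed as follows. `Preliminaries' fixes the framework, and `POI revision operators' recalls the definition of the family. `Three principles as one' introduces the triangle. `Characterisation of POI operators' states the theorem and gives the construction. Some closing remarks are made in `Conclusions and further work'. Two immediate propositions are proved where they occur, and the theorem is proved in the appendix.

\section{Preliminaries}

Let $L$ be a finitely generated propositional language, $W$ its set of worlds and $\mods{A}$ the set of models of $A\in L$. For each world $y$ we fix a sentence, written $\neg y$, whose set of models is $W\setminus\{y\}$.

A \emph{total preorder} (TPO) is a complete and transitive relation. A step $u\leq v$ is \emph{strict}, written $u<v$, if $v\not\leq u$. In a TPO, no cycle $u_1\leq\dots\leq u_n\leq u_1$ has a strict step. Conversely, a complete relation is transitive if no cycle $u\leq v\leq w\leq u$, with repetitions allowed, has a strict step. Indeed, if $u\leq v\leq w$ and $u\not\leq w$, then $w<u$.

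Each \emph{belief state} $\Psi$ comes with a TPO $\preceq_\Psi$ over $W$, whose minimal worlds are the models of the beliefs held in $\Psi$. A \emph{revision operator} $\ast$ takes a state $\Psi$ and a consistent sentence $A$ to a state $\Psi\ast A$. All the conditions below concern one prior state at a time and are understood to hold for all states and all consistent inputs. We therefore suppress $\Psi$ and write
\[
\preceq \ \text{ for } \preceq_\Psi,\qquad
\preceq_A \ \text{ for } \preceq_{\Psi\ast A},\qquad
M_A \ \text{ for } \min(\preceq_\Psi,\mods{A}).
\]
Like Booth \& Chandler, we work with the AGM postulates \citep{AGM85} in their standard semantic form \citep{KM91,DP97}:
\begin{postulates}
\item[(AGM)] $\min(\preceq_A,W)=M_A$.
\end{postulates}
An operator is \emph{admissible} if it satisfies, in addition, Equivalence, the first two Darwiche--Pearl postulates and (P):
\begin{postulates}
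\item[(Eq)] If $\mods{A}=\mods{B}$, then ${\preceq_A}={\preceq_B}$.
\item[(C1)] $\preceq_A$ and $\preceq$ agree on $\mods{A}$.
\item[(C2)] $\preceq_A$ and $\preceq$ agree on $\mods{\neg A}$.
\item[(P)] For $x\in\mods{A}$ and $y\notin\mods{A}$: if $x\preceq y$, then $x\prec_A y$.
\end{postulates}

\section{POI revision operators}

The interval of a world $x$ has two formal endpoints, $x^+$ and $x^-$. Let $W^\pm$ be the set of all these endpoints. An input $A$ selects the endpoint $r_A(x)=x^+$ if $x\in\mods{A}$, and $r_A(x)=x^-$ otherwise. The following notions are those of \citet{BM11} and \citet{BC18}.

\begin{definition}
A \emph{POI assignment faithful to $\preceq$} is a TPO $\leq$ over $W^\pm$ such that, for all $x,y\in W$:
\begin{postulates}
\item[\rm (I1)] $x^+<x^-$;
\item[\rm (I2)] $x^+\leq y^+$ iff $x\preceq y$ iff $x^-\leq y^-$.
\end{postulates}
\end{definition}

\begin{definition}\label{def:poi}
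$\circ$ is a \emph{non-prioritised POI revision operator} if each state $\Psi$ has a POI assignment $\leq$, faithful to $\preceq_\Psi$, for which $x\preceq_{\Psi\circ A}y$ iff $r_A(x)\leq r_A(y)$. And $\ast$ is a \emph{POI revision operator} if it is the \emph{naturalisation} of some such $\circ$, meaning that $x\preceq_{\Psi\ast A}y$ iff
\begin{postulates}
\item[\rm (i)] $x\in\min(\preceq_{\Psi\circ A},\mods{A})$, or
\item[\rm (ii)] $x,y\notin\min(\preceq_{\Psi\circ A},\mods{A})$ and $x\preceq_{\Psi\circ A}y$.
\end{postulates}
\end{definition}

\noindent The intermediate state $\Psi\circ A$ matters only through its TPO, and, as in the original proof, we regard $\circ$ as given once these TPOs are.\footnote{If $\circ$ is to return states, there must be states that carry these TPOs. This is tacit in the construction of \citet{BC18}. \citet{CB19} assume explicitly that every TPO belongs to some state.} We can then leave $\circ$ out altogether:

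\begin{prop}\label{prop:unfold}
$\ast$ is a POI revision operator iff it satisfies {\rm (AGM)} and each state has a faithful POI assignment $\leq$ such that, for all consistent $A$:
\begin{postulates}
\item[\rm (R)] If $x,y\notin M_A$, then $x\preceq_A y$ iff $r_A(x)\leq r_A(y)$.
\end{postulates}
\end{prop}

\begin{proof}
By (I2), the set $\min(\preceq_{\Psi\circ A},\mods{A})$ in Definition \ref{def:poi} is $M_A$. For pairs outside $M_A$, naturalisation is therefore (R). For the remaining pairs, it says that $x\preceq_A y$ iff $x\in M_A$. As $M_A$ is non-empty, this is (AGM).
\end{proof}

\section{Three principles as one}

Booth \& Chandler's additional principles share their side conditions. Whenever $x\in\mods{A}$, $y\notin\mods{A}$ and $x\notin M_C$, they require:
\begin{postulates}
\item[$(\alpha1)$] If $z\preceq y$ and $y\preceq_A x$, then $z\preceq_C x$.
\item[$(\alpha2)$] If $z\preceq y$ and $y\prec_A x$, then $z\prec_C x$.
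\item[$(\alpha3)$] If $z\prec y$ and $y\preceq_A x$, then $z\prec_C x$.
\end{postulates}
Denying any of the three conclusions closes a triangle:

\begin{prop}\label{prop:triangle}
$(\alpha1)$--$(\alpha3)$ are jointly equivalent to:
\begin{postulates}
\item[$(\Delta)$] If $x\in\mods{A}$, $y\notin\mods{A}$, $x\notin M_C$ and $z\preceq y\preceq_A x\preceq_C z$, then none of these three steps is strict.
\end{postulates}
\end{prop}

\begin{proof}
Since $\preceq_C$ is complete, a violation of $(\alpha1)$, $(\alpha2)$ or $(\alpha3)$ is exactly such a cycle with a strict third, second or first step, respectively.
\end{proof}

\section{Characterisation of POI operators}

With the conventions above, Theorem 2 of \citet{BC18} reads:

\begin{theorem}\label{thm:main}
Let $\ast$ be a revision operator for consistent inputs from a finitely generated propositional language. Then $\ast$ is a POI revision operator iff it satisfies {\rm (AGM), (Eq), (C1), (C2), (P)} and $(\alpha1)$--$(\alpha3)$.
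\end{theorem}

\noindent For the right-to-left direction, we have to order $W^\pm$. Conditions (I1) and (I2) already dictate every comparison except those between $x^+$ and $y^-$ with $x\neq y$. We settle these by consulting the revision by $\neg y$:
\begin{equation}\tag{D}
x^+\leq y^- \ \text{ iff }\ x\preceq_{\neg y}y,
\qquad\quad
y^-\leq x^+ \ \text{ iff }\ y\preceq_{\neg y}x.
\end{equation}
Among the inputs that select $x^+$ and $y^-$, this is the weakest, so $x$ is a best model of it only if $x$ is a best model of them all.

It remains to check transitivity and (R). A triangle with exactly one negative vertex turns out to lie within a single TPO $\preceq_{\neg y}$, and one with two distinct negative vertices and a positive one is the triangle of $(\Delta)$. Condition (R) comes from (C1), (C2) and the case $z=y$ of $(\alpha1)$ and $(\alpha2)$. The details are in the appendix.

This direction of the proof never uses (Eq), while the other direction delivers it. Hence:

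\begin{corollary}
In the setting of Theorem \ref{thm:main}, {\rm (Eq)} follows from the other postulates listed there.
\end{corollary}

\section{Conclusions and further work}

The characterisation of POI operators does not need to pass through the theory of non-prioritised revision. The interval assignment of a state can be read off its prior TPO and the revisions that exclude a single world, and the resemblance of $(\alpha1)$--$(\alpha3)$ to transitivity has a plain explanation: they rule out the three places at which a triangle with two negative vertices could have a strict step.

Booth \& Chandler also propose studying `basic' assignments, which require only $x^+\leq x^-$ and for which (P) may fail. Our completeness argument appeals to (P) just once, which may make it a useful starting point. However, the comparison of $x^+$ with $x^-$ could then no longer be stipulated, and we claim no result for that family.

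\section*{Appendix}

\begin{restated}
Let $\ast$ be a revision operator for consistent inputs from a finitely generated propositional language. Then $\ast$ is a POI revision operator iff it satisfies {\rm (AGM), (Eq), (C1), (C2), (P)} and $(\alpha1)$--$(\alpha3)$.
\end{restated}

\noindent{\bf Proof:} Fix a state. We use the reformulations in Propositions \ref{prop:unfold} and \ref{prop:triangle}.

\medskip
\noindent{\bf (a) From the assignment to the postulates.} Assume (AGM), and let $\leq$ be a faithful POI assignment satisfying (R). These conditions determine $\preceq_A$ from $\mods{A}$, so (Eq) holds.

\begin{itemize}[leftmargin=3em]
\item[\bf (i)] {\bf Regarding (C1), (C2) and (P):} For $x,y\notin M_A$, the first two follow from (R) and (I2), and (P) follows from (R) because $x\preceq y$ gives $x^+\leq y^+<y^-$. For pairs with a member in $M_A$, (C2) does not apply, and (C1) and (P) hold because $M_A$ is the lowest level both of $\preceq$ on $\mods{A}$ and of $\preceq_A$ on $W$.

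\item[\bf (ii)] {\bf Regarding $(\Delta)$:} Take a cycle $z\preceq y\preceq_A x\preceq_C z$ as in $(\Delta)$. By (AGM), $y\notin M_A$ gives $x\notin M_A$, and $x\notin M_C$ gives $z\notin M_C$. So (I2) and (R) turn its three steps, preserving strictness, into the first, second and fourth steps of
\[
z^-\leq y^-\leq x^+\leq r_C(x)\leq r_C(z)\leq z^-,
\]
whose other steps hold by (I1). This is a cycle in a TPO, so no step is strict.
\end{itemize}

\noindent{\bf (b) From the postulates to the assignment.} Define $\leq$ on $W^\pm$ by (I1), (I2) and, for $x\neq y$, (D). This settles each comparison exactly once and yields a complete relation. By Proposition \ref{prop:unfold}, the following two lemmas finish the proof.

\begin{lem}\label{lem:trans}
$\leq$ is transitive.
\end{lem}

\noindent We show that no cycle of three steps has a strict step. If its vertices all have the same sign, this follows from (I2). Otherwise some step leads from a negative vertex to a positive one, and we can write the cycle as
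\[
y^-\leq x^+\leq z^i\leq y^-,\qquad i\in\{+,-\}.
\]
By (I1) and (D), the first step means that $x\neq y$ and $y\preceq_{\neg y}x$. Hence $y\prec x$, by (P).

\begin{itemize}[leftmargin=3em]
\item[\bf (i)] {\bf Case $i=+$:} Here $y\prec x\preceq z$, so $x,z\in\mods{\neg y}$. By (D), (I2) and (C1), the three vertices compare exactly as $y$, $x$ and $z$ do in the TPO $\preceq_{\neg y}$. So no step is strict.

\item[\bf (ii)] {\bf Case $i=-$:} Here $z\preceq y\prec x$, so $x\neq z$. By (I2) and (D), the cycle, read from $z^-$, is
\[
z\preceq y\preceq_{\neg y}x\preceq_{\neg z}z,
\]
with the same strict steps. If $z=y$, the first step is trivial and the other two are converses of each other, so none is strict. If $z\neq y$, then $y\in\mods{\neg z}$ and $y\prec x$ give $x\notin M_{\neg z}$. So none is strict by $(\Delta)$, with $A=\neg y$ and $C=\neg z$.
\end{itemize}

\begin{lem}\label{lem:agree}
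$\leq$ satisfies {\rm (R)}.
\end{lem}

\noindent Take two worlds outside $M_A$. If both or neither satisfy $A$, then (I2) and (C1) or (C2) give the claim. Otherwise call them $x\in\mods{A}$ and $y\notin\mods{A}$. By (D), we need $\preceq_A$ and $\preceq_{\neg y}$ to agree on $\{x,y\}$. As $x$ is a non-minimal member of $\mods{A}\subseteq\mods{\neg y}$, it lies in neither $M_A$ nor $M_{\neg y}$. So $(\alpha1)$ and $(\alpha2)$, with $z=y$, apply to the inputs $A$ and $\neg y$ in either order. They give
\[
y\preceq_A x \ \text{ iff }\ y\preceq_{\neg y}x,
\qquad\quad
y\prec_A x \ \text{ iff }\ y\prec_{\neg y}x,
\]
which, both relations being complete, is the required agreement. \qed

\end{document}
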